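\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\osc}{\mathrm{osc}}
\renewcommand{\phi}{\varphi}

\begin{document}

\begin{center}
{\Large \textbf{Sharp Limits on the Time-Stability of the Backward Interpretation of Feynman-Kac Formulae}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the backward sequential Monte Carlo estimate of an additive functional over $n$ time steps, with $N$ particles and multinomial resampling. Its asymptotic variance is known to be $\mathcal{O}(n)$ under conditions devised to make the particle filter stable. We determine what filter stability itself implies. If the filter estimates the normalized potentials with time-uniformly bounded asymptotic variance, then for bounded summands the worst-case asymptotic variance has order $n^4$, and the worst-case mean square error has order $\min(n^4/N,n^2)$. Both orders are attained by a two-state model whose filter has mean square error at most $1/N$ at all times. For data generated by the model, the worst-case expected asymptotic variance has order $n^3$. Next, under a geometric drift condition, local density bounds and bounded potentials, we find the exact range of constants in which linear growth is guaranteed. In particular, Jasra's linear bound for summands dominated by $v^\alpha$, with $v$ the Lyapunov function, extends from $\alpha<1/6$ to $\alpha<1/2$ without his assumption on the backward kernel. At $\alpha=1/2$ the variance can grow exponentially under all of his assumptions.
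\end{abstract}

\section{Introduction}

A Feynman-Kac model on a space $\X$ consists of an initial law $\mu$, Markov kernels $M_n$ and positive potentials $G_n$; see \cite{delmoral}. It defines the path measures
$$
\QQ_n(dx_{0:n})\ \propto\ \mu(dx_0)\prod_{p=1}^n G_{p-1}(x_{p-1})M_p(x_{p-1},dx_p),
$$
whose final marginals are written $\eta_n$. For a hidden Markov model (HMM), $G_n$ is the likelihood of the $n$th observation, $\eta_n$ is the predictor and $\QQ_n$ is the smoothing distribution. Parameter estimation requires $\QQ_n(F_n)$ for additive functionals
\begin{equation}\label{eq:add}
F_n(x_{0:n})=\sum_{p=0}^n f_p(x_p).
\end{equation}

Sequential Monte Carlo (SMC) approximates $\eta_n$ by the empirical measure $\eta_n^N$ of $N$ particles. Using their ancestral lines to estimate $\QQ_n(F_n)$ can give an asymptotic variance of order $n^2$, even under strong mixing \cite{poya}. The usual remedy is to insert the $\eta_p^N$ into the backward factorization of $\QQ_n$. The resulting forward filtering backward smoothing estimate $\QQ_n^N$ satisfies a central limit theorem (CLT),
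$$
\sqrt N\,[\QQ_n^N-\QQ_n](F_n)\Rightarrow\mathcal N(0,\sigma_n^2(F_n)),
$$
and $\sigma_n^2(F_n)=\mathcal O(n)$ under strong mixing. See \cite{dds,dgmo,dubarry} for this theory, and \cite{dau,paris} for cheaper variants.

On non-compact spaces, the asymptotic variance $\vartheta_n^2(\phi)$ of $\eta_n^N(\phi)$ was controlled uniformly in time in \cite{dmo,whiteley}. Jasra \cite{jasra} carried the multiplicative drift conditions of \cite{whiteley} over to smoothing. After adding a condition on the backward kernel, he obtained $\sigma_n^2(F_n)=\mathcal O(n)$ when $|f_p|\le v^\alpha$, where $v$ is the Lyapunov function and $\alpha<1/6$. Recent work gives finite-$N$ bounds on non-compact spaces for the marginals \cite{dg,dgj} and for ancestral lines \cite{dgj}. On the negative side, a bounded $\vartheta_n^2$ does not prevent the filter from diverging at fixed $N$ \cite{caffarel}, and $\sigma_n^2$ can be exponential in the dimension \cite{finke}.

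The linear bounds above all start from conditions that make the filter stable. This raises two questions. What does stability of the filter alone imply for $\QQ_n^N$? And how far can the drift condition and the exponent in \cite{jasra} be relaxed? To our knowledge neither has been answered. We call the filter \emph{stable} if $\vartheta_m^2(G_m/\eta_m(G_m))$ is bounded in $m$, and prove the following.
\begin{enumerate}
\item For a stable filter and uniformly bounded $f_p$, one has $\sigma_n^2(F_n)=\mathcal O(n^4)$, and the mean square error is $\mathcal O(\min(n^4/N,n^2))$. Both orders are attained (Theorems \ref{theo:upper} and \ref{theo:sharp}). The extremal model has two states, a uniformly ergodic signal and potentials in $\{1,2\}$. Its filter has mean square error at most $1/N$ for ever, yet no reweighting of the particles estimates $\QQ_n(F_n)/n$ consistently unless $N/n^2\to\infty$.
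\item If the data are generated by the HMM and stability holds in expectation, the sharp order of the expected asymptotic variance is $n^3$ (same theorems). Growth of order at least $n^3/\log^2n$ occurs in one stationary HMM, with unbounded likelihood, for every observation record. Its filter forgets at rate $2^{-n}$, and the summands of $F_n$ are independent fair coins under $\QQ_n$ (Proposition \ref{prop:cubic}).
\item Suppose that $G_{n-1}M_nv\le\rho v$ outside a level set of $v$, that $\eta_n(G_n)\ge\lambda$ and that $G_n\le g$, with $\rho<\lambda<g$. Under the local and moment conditions of Section \ref{sec:ass}, linear growth for $|f_p|\le v^\alpha$, $0\le\alpha\le1/2$, is guaranteed exactly when
$$
\rho^{1/2-\alpha}g^{1/2+\alpha}\le\lambda,
$$
with strict inequality required if $\alpha=0$ (Theorem \ref{theo:threshold}). In the setting of \cite{jasra} the exact range is $\alpha<1/2$, and the condition on the backward kernel is not needed (Corollary \ref{cor:jasra}).
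\end{enumerate}
The lower bounds in 2 and 3 concern the asymptotic variance only. The lower bound in 1 holds for every $N$.

Section \ref{sec:prelim} fixes the setting. Section \ref{sec:clt} gives a CLT that covers all our examples. Section \ref{sec:filter} treats the consequences of filter stability, and Section \ref{sec:threshold} the threshold. The examples are built in Section \ref{sec:examples}. Two technical lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

The space $\X$ is Polish and carries a $\sigma$-finite measure $dx$. We suppose throughout that $M_n(x,dy)=H_n(x,y)dy$, that $0<G_n<\infty$, and that the normalizing constant of $\QQ_n$ is finite. Put
$$
K_n(x,y)=G_{n-1}(x)H_n(x,y),\qquad Q_n(x,dy)=K_n(x,y)dy,\qquad \lambda_n=\eta_n(G_n).
$$
The normalized objects are $\bar G_n=G_n/\lambda_n$, $\bar Q_n=Q_n/\lambda_{n-1}$ and $\bar Q_{p,n}=\bar Q_{p+1}\cdots\bar Q_n$, with $\bar Q_{n,n}$ the identity. Thus $\eta_p\bar Q_{p,n}=\eta_n$. Let $h_{p,n}=\bar Q_{p,n}1$. Under $\QQ_n$ the coordinates $X_0,\dots,X_n$ form a Markov chain with marginals $\pi_{p,n}=h_{p,n}\eta_p$ and backward transitions
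$$
B_p(y,dx)=\frac{\eta_{p-1}(dx)K_p(x,y)}{\eta_{p-1}(K_p(\cdot,y))}.
$$
On the null set where this ratio is undefined we take $B_p(y,\cdot)=\eta_{p-1}$.

We write $\osc(\phi)=\sup\phi-\inf\phi$ and $\|\phi\|_w=\sup|\phi|/w$. For \eqref{eq:add}, $\|f\|_w=\sup_p\|f_p\|_w$. The letter $c$ denotes a positive finite constant which may change between appearances. It does not depend on $N$, on time indices or on the state.

\subsection{Algorithm and Estimate}

Let $\F_p$ be generated by the particles up to time $p$, with $\F_{-1}$ trivial. Given $\F_{p-1}$, the $N$ particles at time $p$ are independent with law $\Phi_p^N$, where
$$
\Phi_0^N=\mu,\qquad \Phi_p^N=\eta_{p-1}^NQ_p/\eta_{p-1}^N(G_{p-1}).
$$
Let $B_p^N$ be $B_p$ with $\eta_{p-1}^N$ in place of $\eta_{p-1}$. For a function $\psi$ on $\X^{p+1}$ set
$$
\M_p\psi(x_p)=\int\psi(x_{0:p})\prod_{q=1}^pB_q(x_q,dx_{q-1}),\qquad
\bar Q_p\psi(x_{0:p-1})=\int\bar Q_p(x_{p-1},dx_p)\psi(x_{0:p}),
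$$
and define $\M_p^N$ from the $B_q^N$ in the same way. The backward estimate is $\QQ_n^N(F)=\eta_n^N(\M_n^NF)$. The variance expression of \cite{dds,jasra} is
\begin{equation}\label{eq:var}
\sigma_n^2(F)=\sum_{p=0}^n\eta_p(J_p^2),\qquad J_p(x)=h_{p,n}(x)\{\QQ_n(F\mid X_p=x)-\QQ_n(F)\}.
\end{equation}
Note that $\eta_p(J_p)=0$. A function of the last coordinate gives the variance of the filter,
$$
\vartheta_m^2(\phi)=\sum_{p=0}^m\eta_p\big([\bar Q_{p,m}(\phi-\eta_m(\phi))]^2\big),\qquad\text{and we set}\quad s_m=\vartheta_m(\bar G_m).
$$

We recall two identities from \cite{dds}. Let $Z_p=\prod_{q<p}\eta_q^N(\bar G_q)$. Both $Z_p$ and $\M_p^N$ are $\F_{p-1}$-measurable. The definitions give
\begin{equation}\label{eq:dual}
Z_p\,\Phi_p^N(dy)B_p^N(y,dx)=Z_{p-1}\,\eta_{p-1}^N(dx)\bar Q_p(x,dy),
\end{equation}
so $Z_p\Phi_p^N(\M_p^N\psi)=Z_{p-1}\eta_{p-1}^N(\M_{p-1}^N\bar Q_p\psi)$. By induction, for $\psi$ non-negative or $\QQ_p$-integrable,
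\begin{equation}\label{eq:unb}
\EE[Z_p\eta_p^N(\M_p^N\psi)]=\EE[Z_p\Phi_p^N(\M_p^N\psi)]=\QQ_p(\psi).
\end{equation}
Given $F$, let $\psi_n=F-\QQ_n(F)$ and $\psi_{p-1}=\bar Q_p\psi_p$. Then $\M_p\psi_p=J_p$, and telescoping yields
\begin{equation}\label{eq:mart}
Z_n[\QQ_n^N-\QQ_n](F)=\sum_{p=0}^nZ_p[\eta_p^N-\Phi_p^N](\M_p^N\psi_p).
\end{equation}

\subsection{Assumptions}\label{sec:ass}

The assumptions below are used for the threshold result only. Let $v:\X\to[1,\infty)$ and $C_d=\{v\le d\}$. These are the six conditions of \cite{jasra}, numbered as in its arXiv version. All bounds are uniform in $n$.
\begin{itemize}
\item[(A1)] $v\ge e$ is unbounded, and there is $\delta\in(0,1)$ such that for all large $d$, $Q_nv\le v^{1-\delta}\exp(b_d\II_{C_d})$ for some $b_d<\infty$.
\item[(A2)] $\mu(v)<\infty$.
\item[(A3)] For each $\beta\in(0,1/2)$, $K_n(x,y)\le c(\beta)\,v(x)^\beta v(y)^\beta\,\eta_{n-1}(K_n(\cdot,y))$.
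\item[(A4)] $K_n>0$. For all large $d$, $0<\int_{C_d}dx<\infty$ and $K_n\ge\epsilon_d^->0$ on $C_d\times C_d$.
\item[(A5)] For all large $d$, $K_n\le\epsilon_d^+<\infty$ on $C_d\times C_d$.
\item[(A6)] $G_n\le g<\infty$.
\end{itemize}
We drop (A3) and replace (A1) by a geometric drift condition, of the kind used for non-conservative semigroups in \cite{bansaye,champagnat}.
\begin{itemize}
\item[(D)] There are $0<\rho<\lambda$ and $b,d_0<\infty$ such that $Q_nv\le\rho v+b\,\II_{C_{d_0}}$ and $\lambda_n\ge\lambda$.
\end{itemize}

\section{Central Limit Theorem}\label{sec:clt}

Our examples involve unbounded potentials, unbounded functionals and vanishing densities, so we need a CLT under moment conditions alone. For ancestral lines, a result in this spirit is in \cite{chanlai}.

\begin{theorem}\label{theo:clt}
Let $F$ be $\QQ_n$-integrable, with $\QQ_p(\psi_p^2)<\infty$ for $0\le p\le n$. Then, as $N\to\infty$,
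$$
\sqrt N[\QQ_n^N-\QQ_n](F)\Rightarrow\mathcal N(0,\sigma_n^2(F)),\qquad\sigma_n^2(F)<\infty.
$$
\end{theorem}

\begin{proof}
Jensen's inequality gives $\eta_p(J_p^2)\le\QQ_p(\psi_p^2)$. By Lemma \ref{lem:lln}, $Z_p\to1$ and $\Phi_p^N([\M_p^N\psi_p-J_p]^2)\to0$ in probability. Conditional Chebyshev then shows that $\sqrt N[\eta_p^N-\Phi_p^N](\M_p^N\psi_p-J_p)\to0$ in probability.

The same lemma gives $\Phi_p^N(\phi)\to\eta_p(\phi)$ in probability for $\phi=J_p$, $J_p^2$ and $J_p^2\II_{\{|J_p|>L\}}$. The conditional Lindeberg condition follows, so for every real $t$
$$
\EE\big[\exp\{it\sqrt N[\eta_p^N-\Phi_p^N](J_p)\}\,\big|\,\F_{p-1}\big]\to\exp\{-t^2\eta_p(J_p^2)/2\}
$$
in probability. By successive conditioning, these $n+1$ variables converge jointly to independent Gaussians. We conclude with \eqref{eq:mart} and Slutsky's lemma.
\end{proof}

For bounded $F$ we have $|\psi_p(x_{0:p})|\le\osc(F)h_{p,n}(x_p)$, so it suffices that $\eta_p(h_{p,n}^2)<\infty$ for each $p$. The theorem also covers \eqref{eq:add} under (D), (A2) and (A6) when $\|f\|_{v^{1/2}}<\infty$. In that case, for fixed $n$, $|\psi_p|$ is at most a multiple of $\sum_{q\le p}v(x_q)^{1/2}$, and $\pi_{q,p}(v)<\infty$.

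\section{Control of the Error by the Filter}\label{sec:filter}

We call an HMM \emph{well specified} if $G_m(x)=\ell(x,Y_m)$, where $\ell>0$ is the observation density and $(Y_m)$ is generated by the HMM $(\mu,M_n,\ell)$. Expectations then include the observations.

\begin{theorem}\label{theo:upper}
Let $F$ be bounded, and let $n,N\ge1$.
\begin{enumerate}[(i)]
\item In any model, with $A_n=(\sum_{m<n}s_m)^2$,
$$
\sigma_n^2(F)\le\osc(F)^2(n+1+A_n),\qquad
\EE\big[[\QQ_n^N-\QQ_n](F)^2\big]\le\frac{6\,\osc(F)^2(n+1+2A_n)}{N}.
$$
\item In a well specified HMM the same bounds hold with $\EE[\sigma_n^2(F)]$ in place of $\sigma_n^2(F)$ and with $A_n=\sum_{m<n}\EE[s_m^2]$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $A_n<\infty$. Put $\Lambda_n=\sum_{p=0}^n\eta_p(h_{p,n}^2)$, so that $\sigma_n^2(F)\le\osc(F)^2\Lambda_n$.

(i) Since $h_{p,m+1}=\bar Q_{p,m}\bar G_m$,
\begin{equation}\label{eq:hsum}
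h_{p,n}-1=\sum_{m=0}^{n-1}\II_{\{p\le m\}}\,\bar Q_{p,m}(\bar G_m-1).
\end{equation}
Read this as an identity in the Hilbert space $\bigoplus_{p=0}^nL^2(\eta_p)$. The left side has squared norm $\Lambda_n-(n+1)$, and the $m$th summand has norm $s_m$. Hence $\Lambda_n\le n+1+A_n$, which proves the first bound.

For the second, let $\tau=\inf\{p:|Z_p-1|>1/2\}$, and note that $\{\tau>p\}\in\F_{p-1}$. On $\{\tau>n\}$ we may multiply the $p$th term of \eqref{eq:mart} by $\II_{\{\tau>p\}}$. The resulting terms are martingale differences. As $Z_p^2\le\frac32Z_p$ on $\{\tau>p\}$, Jensen's inequality and \eqref{eq:unb} give
\begin{equation}\label{eq:stop}
\EE\big[\II_{\{\tau>n\}}Z_n^2[\QQ_n^N-\QQ_n](F)^2\big]
\le\frac3{2N}\sum_{p=0}^n\EE\big[Z_p\Phi_p^N(\M_p^N(\psi_p^2))\big]
=\frac3{2N}\sum_{p=0}^n\QQ_p(\psi_p^2).
\end{equation}
This holds at every horizon and does not require $F$ to be bounded.

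Apply \eqref{eq:stop} at horizon $m$ to the function $\bar G_m(x_m)$. The last sum is then $s_m^2$, so
$$
\Delta_m:=\II_{\{\tau>m\}}(Z_{m+1}-Z_m)=\II_{\{\tau>m\}}Z_m\eta_m^N(\bar G_m-1)
$$
satisfies $\EE[\Delta_m^2]\le3s_m^2/(2N)$. Since $Z_{\tau\wedge n}-1=\sum_{m<n}\Delta_m$, the inequalities of Chebyshev and Minkowski yield
\begin{equation}\label{eq:tau}
\PP(\tau\le n)\le4\,\EE\Big[\Big(\sum_{m<n}\Delta_m\Big)^2\Big]\le\frac{6A_n}N.
\end{equation}
On $\{\tau\le n\}$ the error is at most $\osc(F)$. On $\{\tau>n\}$ we have $Z_n\ge1/2$, so by \eqref{eq:stop} this event contributes at most $6\,\osc(F)^2\Lambda_n/N$. Adding the two contributions proves (i).

(ii) Given $Y_{0:m-1}$ and the particles up to time $m$, the variable $Y_m$ has density $y\mapsto\eta_m(\ell(\cdot,y))$. So for each $x$, the conditional mean of $\bar G_m(x)$ is $\int\ell(x,y)dy=1$. It follows that the $\Delta_m$ are martingale differences. Also, $\eta_p$ and $\bar Q_{p,m}$ depend only on $Y_{0:m-1}$ when $p\le m$. Therefore distinct summands of \eqref{eq:hsum} have inner products of mean zero. Both uses of the triangle inequality in (i) can thus be replaced by orthogonality. This gives $\EE[\Lambda_n]=n+1+A_n$ and \eqref{eq:tau} with the new $A_n$. The rest of the proof is unchanged.
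\end{proof}

For additive functionals these bounds use only $\osc(F_n)=\mathcal O(n)$, and so ignore all cancellation between the summands. Even so, the resulting orders are exact.

\begin{theorem}\label{theo:sharp}
Let $n\ge8$ and $N\ge1$, and let $F_n$ range over the functionals \eqref{eq:add} with $0\le f_p\le1$. Over all models with $\sup_ms_m\le1$,
$$
\sup\sigma_n^2(F_n)\asymp n^4,\qquad\sup\EE\big[[\QQ_n^N-\QQ_n](F_n)^2\big]\asymp\min(n^4/N,\,n^2).
$$
Over all well specified HMMs with $\sup_m\EE[s_m^2]\le1$,
$$
\sup\EE[\sigma_n^2(F_n)]\asymp n^3.
$$
Here $\asymp$ means that the ratio of the two sides lies between two positive universal constants.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{theo:upper} and $\osc(F_n)\le n+1$. The lower bounds are in Propositions \ref{prop:quartic} and \ref{prop:cubic}.
\end{proof}

\section{The Threshold for Linear Growth}\label{sec:threshold}

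Fix $0<\rho<\lambda<g$ and $\alpha\in[0,1/2]$. Call a model \emph{admissible} if it satisfies (D), (A2) and (A4--6) with these values of $\rho,\lambda,g$. Set
$$
\Theta=\rho^{1/2-\alpha}g^{1/2+\alpha}/\lambda.
$$

\begin{theorem}\label{theo:threshold}
\begin{enumerate}[(i)]
\item Suppose that $\alpha>0$ and $\Theta\le1$, or that $\alpha=0$ and $\Theta<1$. Then for each admissible model there is a $c$ such that, for all $n$ and all functionals \eqref{eq:add},
\begin{equation}\label{eq:linear}
\sigma_n^2(F_n)\le c\,\|f\|_{v^\alpha}^2(n+1).
\end{equation}
\item If $\Theta>1$, there are a time-homogeneous admissible model and a function $|f|\le v^\alpha$ such that $F_n=f(x_0)$ satisfies $\Theta^{2n}/(cn^2)\le\sigma_n^2(F_n)<\infty$ for $n\ge1$.
\item If $\alpha=0$ and $\Theta=1$, there are a time-homogeneous admissible model and an indicator function $f$ such that $\vartheta_m^2(\phi)\le c\,\osc(\phi)^2$ for all $m$ and $\phi$, while $F_n=\sum_pf(x_p)$ satisfies $\sigma_n^2(F_n)\ge n^3/(c\log^2n)$ for large $n$.
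\end{enumerate}
\end{theorem}

\begin{proof}
Parts (ii) and (iii) are proved in Section \ref{sec:countdown}. In (i), the case $\alpha=0$ follows on increasing $\alpha$ slightly. The case $\alpha=1/2$ cannot occur, because then $\Theta=g/\lambda>1$. So let $\alpha\in(0,1/2)$, $\kappa=1/2-\alpha$ and $\|f\|_{v^\alpha}=1$. Lemma \ref{lem:forget} gives $\eta_p(v)\le c$, $h_{p,n}\le cv^\kappa$, and an $r<1$ such that
\begin{equation}\label{eq:forget}
|\bar Q_{p,q}u-\eta_q(u)h_{p,q}|\le c\,r^{q-p}\|u\|_{v^\beta}\,v^\beta,\qquad p\le q,
\end{equation}
for $\beta=1/2$ and for $\beta=2\kappa$.

Put $\tilde f_q=f_q-\pi_{q,n}(f_q)$. As $\pi_{q,n}(v^\alpha)\le c\,\eta_q(v^{1/2})$, we have $|\tilde f_q|\le cv^\alpha$. In \eqref{eq:var}, $J_p=\sum_{q=0}^nJ_p^q$, where
\begin{equation}\label{eq:split}
J_p^q=\bar Q_{p,q}(h_{q,n}\tilde f_q)\quad(q\ge p),\qquad
J_p^q=h_{p,n}\,B_p\cdots B_{q+1}\tilde f_q\quad(q<p).
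\end{equation}

\emph{Forward terms.} The function $h_{q,n}\tilde f_q$ has $\eta_q$-mean zero and is bounded by $cv^{1/2}$. By \eqref{eq:forget}, $\eta_p([J_p^q]^2)\le cr^{2(q-p)}$.

\emph{Backward terms.} Fix $q<p$ and write $J=J_p^q$. In place of a pointwise bound on the backward kernels, we use the duality
$$
\eta_p(u\,B_p\cdots B_{q+1}\phi)=\eta_q(\phi\,\bar Q_{q,p}u).
$$
Let $\chi$ be the sign of $J$. Since $\eta_p(J)=0$, duality and \eqref{eq:forget} with $\beta=1/2$ give
$$
\eta_p(|J|)=\eta_q\Big(\tilde f_q\,\bar Q_{q,p}\big[h_{p,n}(\chi-\pi_{p,n}(\chi))\big]\Big)\le c\,r^{p-q}\eta_q(v^{\alpha+1/2})\le c\,r^{p-q}.
$$
With $E=\{|J|>1\}$, both $\eta_p(E)$ and $\eta_p(J^2\II_{E^c})$ are therefore at most $cr^{p-q}$. On $E$ we use Jensen's inequality, duality and \eqref{eq:forget} with $\beta=2\kappa$:
$$
\eta_p(J^2\II_E)\le\eta_q\big(\tilde f_q^2\,\bar Q_{q,p}(h_{p,n}^2\II_E)\big)
\le c\,\eta_p(v^{2\kappa}\II_E)\,\eta_q(v^{2\alpha+\kappa})+c\,r^{p-q}\eta_q(v^{2\alpha+2\kappa}).
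$$
Now $2\alpha+2\kappa=1$, and H\"older's inequality gives $\eta_p(v^{2\kappa}\II_E)\le c\,\eta_p(E)^{2\alpha}$. Hence $\eta_p(J^2)\le cr^{2\alpha(p-q)}$.

In both cases the $L^2(\eta_p)$ norm of $J_p^q$ is at most $cr^{\alpha|p-q|}$. Summing over $q$ gives $\eta_p(J_p^2)\le c$, and \eqref{eq:linear} follows.
\end{proof}

\begin{cor}\label{cor:jasra}
Under (A1--2) and (A4--6), the bound \eqref{eq:linear} holds for every $\alpha\in[0,1/2)$. There are a model satisfying (A1--6), with $1/G_n$ bounded, and a function $|f|\le v^{1/2}$ such that $F_n=f(x_0)$ has $4^n/(cn^2)\le\sigma_n^2(F_n)<\infty$ for $n\ge1$.
\end{cor}

\begin{proof}
Proposition 1 of \cite{whiteley} shows that (A1), (A2) and (A4) imply $\sup_n\eta_n(v)<\infty$. So for large $d$ we have $\eta_n(C_d)\ge1/2$, and hence $\lambda_n\ge\lambda:=\frac12\epsilon_d^-\int_{C_d}dx$. We may take $g>\lambda$. By (A1), the drift inequality in (D) holds for every $\rho>0$ with suitable $b$ and $d_0$. Choose $\rho$ small enough that $\Theta<1$. The example is given in Section \ref{sec:countdown}.
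\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Quartic Growth with Two States}

Take $\X=\{0,1\}$ and
$$
\mu=\delta_1,\qquad M(0,0)=1,\qquad M(1,0)=M(1,1)=\tfrac12,\qquad G(x)=1+x,\qquad F_n=\sum_{p=0}^nx_p.
$$
This is a change-point model, and $F_n$ is the time of the change, truncated at $n+1$. The potential arises from binary observations with success probability $(1+x)/3$ when every observation is a success. Write $z_p=\eta_p^N(\{1\})$ and $a_p=\eta_p(\{1\})$.

\begin{prop}\label{prop:quartic}
\begin{enumerate}[(i)]
\item For all $p\ge0$ and $N\ge1$, $s_p\le1$ and $\EE[(z_p-a_p)^2]\le1/N$.
\item $\displaystyle\sigma_n^2(F_n)=\sum_{p=1}^n\frac{p(p+1)^2(n+1-p)^2}{4(n+1)^2}\sim\frac{n^4}{240}$.
\item Let $n\ge8$. With probability at least $\exp\{-128N/(n+1)^2\}$, every path which visits a particle at each time satisfies $F_n\le\QQ_n(F_n)-n/4$.
\item For $n\ge8$ and $N\ge1$, $\ \EE|[\QQ_n^N-\QQ_n](F_n)|\ge c^{-1}\min(n^2/\sqrt N,\,n)$.
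\end{enumerate}
\end{prop}

\begin{proof}
We have $Q(0,0)=Q(1,0)=Q(1,1)=1$ and $Q(0,1)=0$. So $F_n$ is uniform on $\{1,\dots,n+1\}$ under $\QQ_n$, and
$$
a_p=\frac1{p+1},\qquad\bar Q_{p,n}(1,1)=\frac{p+1}{n+1},\qquad h_{p,n}(1)=\frac{(p+1)(n+1-p)}{n+1}.
$$

\emph{Asymptotic variances.} If $\eta_p(u)=0$, then $\eta_p(u^2)$ equals $u(1)^2/p$ for $p\ge1$ and vanishes for $p=0$. Since $J_p(1)=h_{p,n}(1)\,p/2$, we obtain (ii). Likewise $\bar Q_{p,m}(\II_{\{1\}}-a_m)(1)=p(p+1)/(m+1)^2$. As $\lambda_m\ge1$,
$$
s_m^2\le\vartheta_m^2(\II_{\{1\}})=\sum_{p=1}^m\frac{p(p+1)^2}{(m+1)^4}\le1.
$$

\emph{The filter.} Let $T(z)=z/(1+z)$, so that $a_p=T(a_{p-1})$. Given $\F_{p-1}$, the variable $Nz_p$ is binomial with parameters $N$ and $T(z_{p-1})$. Since $T$ is increasing and concave, $\EE[z_p]\le a_p$. Put $e_p=z_p-a_p$ and $\xi_p=z_p-T(z_{p-1})$. Then $e_0=0$, $\EE[\xi_p^2]\le a_p/N$ and
\begin{equation}\label{eq:rec}
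e_p=\frac{e_{p-1}}{(1+z_{p-1})(1+a_{p-1})}+\xi_p,\qquad1+a_{p-1}=\frac{p+1}p.
\end{equation}
The two terms are orthogonal, so $(p+1)^2\EE[e_p^2]\le p^2\EE[e_{p-1}^2]+(p+1)/N$. Summation gives $\EE[e_p^2]\le1/N$, which completes (i).

\emph{Extinction.} We compare $Nz_p$ with a critical Poisson branching process. For $u\in[0,\infty]$ and $t=1-e^{-u}$,
$$
\EE[e^{-uNz_{p+1}}\mid\F_p]=\Big(1+\frac{tz_p}{1+(1-t)z_p}\Big)^{-N}\ge e^{-tNz_p},
$$
where for $u=\infty$ the left side means $\PP(z_{p+1}=0\mid\F_p)$. Define $u_1=1$ and $u_{k+1}=1-e^{-u_k}$. The inequality $1-e^{-u}\le2u/(2+u)$ gives $u_k\le2/(k+1)$. By iteration and Jensen's inequality,
$$
\PP(z_{2k}=0)\ge\EE[e^{-u_kNz_k}]\ge\exp\{-2N/(k+1)^2\}.
$$
Take $k=\lfloor n/8\rfloor$, so that $k+1\ge(n+1)/8$. If $z_{2k}=0$, all later particles are at $0$, and every path through the particles has $F_n\le2k\le n/4$. As $\QQ_n(F_n)=n/2+1$, this proves (iii).

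\emph{Linearization.} For any fixed $A$, part (iii) implies (iv) in the range $N\le A(n+1)^2$. It remains to treat $N>A(n+1)^2$, for a large universal $A\ge4$.

The backward kernel $B_p^N$ sends $1$ to $1$, and sends $0$ to $0$ with probability $1-z_{p-1}$. Hence $\QQ_n^N(X_p=0)=\prod_{q=p}^n(1-z_q)$. With $\varepsilon_q=(q+1)e_q/q$, the error is
$$
\mathcal E:=[\QQ_n^N-\QQ_n](F_n)=\sum_{p=1}^n\frac p{n+1}\Big\{1-\prod_{q=p}^n(1-\varepsilon_q)\Big\}.
$$
Let $S=\sum_{q=1}^n|\varepsilon_q|$, so that $\EE[S^2]\le4n^2/N$ by (i). Replacing the braces by $\sum_{q=p}^n\varepsilon_q$ changes each summand by at most $2S^2$. For $S\le1$ this follows from $e^S-1-S\le S^2$. For $S>1$ it holds because the summand is a difference of two probabilities. Therefore
$$
\EE\Big|\mathcal E-\sum_{q=1}^n\frac{(q+1)^2e_q}{2(n+1)}\Big|\le\frac{8n^3}N.
$$
By \eqref{eq:rec}, $(q+1)^2e_q=q^2e_{q-1}+(q+1)^2(\xi_q+r_q)$ with $|r_q|\le e_{q-1}^2$. Solving this recursion and using (i), we get
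\begin{equation}\label{eq:lin}
\EE|\mathcal E-W|\le\frac{9(n+1)^3}N,\qquad W:=\sum_{q=1}^n\frac{(q+1)^2(n+1-q)}{2(n+1)}\,\xi_q.
\end{equation}

We now bound the martingale $W$ from below. In this paragraph $\|\cdot\|_k$ is the $L^k(\PP)$ norm. The variable $T_q=T(z_{q-1})$ satisfies $T_q\le1/2$ and $\|T_q-a_q\|_2\le N^{-1/2}\le a_q/2$. The binomial moments give
$$
\EE[\xi_q^2]\ge\frac{a_q}{4N},\qquad\EE[\xi_q^4]\le\frac{3\EE[T_q^2]}{N^2}+\frac{\EE[T_q]}{N^3}\le\frac{9a_q^2}{N^2}.
$$
The first bound implies $\|W\|_2\ge n^2/(c\sqrt N)$. The two together, with the inequalities of Burkholder and Minkowski, imply $\|W\|_4\le c\|W\|_2$. Since $\|W\|_2\le\|W\|_1^{1/3}\|W\|_4^{2/3}$, we obtain $\EE|W|\ge n^2/(c\sqrt N)$, with $c$ independent of $A$. The remainder in \eqref{eq:lin} is at most $9(n+1)^2/\sqrt{AN}$. For $A$ large this is less than half of the lower bound, which proves (iv).
\end{proof}

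\begin{rem}
Irreducibility and stationarity do not lower the worst-case order $n^4$ of the asymptotic variance. For a given $n\ge8$, change $Q(0,1)$ to $\epsilon^2$, where $\epsilon=1/n$, and take $\mu\propto(1,\epsilon)$. Then $\eta_p=\mu$, and $\bar Q$ multiplies centred functions by $r=(1-\epsilon)/(1+\epsilon)$. So $s_m^2\le\mu(0)\mu(1)/(1-r^2)=1/4$. The backward kernel is symmetric with second eigenvalue $r$. Hence the coordinates are positively correlated under $\QQ_n$, and $\pi_{p,n}(\{1\})=(1-r^{n+1-p})/2$. The state $1$ then contributes at least
$$
\frac1{\mu(1)}\Big(\frac{1-r^{2(n+1-p)}}4\sum_{k=0}^pr^k\Big)^2
$$
to $\eta_p(J_p^2)$, and this is at least $n^3/c$ for $n/4\le p\le n/2$.
\end{rem}

\subsection{Cubic Growth in a Well Specified Model}

Let $\mathbb T=\mathbb R/\mathbb Z$ and $X_p=(R_p,U_p)\in\{0,1,\dots\}\times\mathbb T$. The chain $R_p$ moves from $j$ to $j+1$ or to $0$, each with probability $1/2$. We denote its kernel by $P$ and start it from its invariant law $j\mapsto2^{-j-1}$. The $U_p$ are uniform, and independent of each other and of $(R_p)$.

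Choose $w_j\ge0$ with $\sum_jw_j\le8$, and put $L_j=1+2^jw_j$. The observations lie in $\mathbb T$ and have density
$$
\ell((j,u),y)=\tfrac12+\tfrac12L_j\,\II_{[0,1/L_j)}(y-u).
$$
Thus $Y_p$ measures $U_p$ with a precision that depends on $R_p$. Let $F_n=\sum_{p=0}^n\zeta_p$, where $\zeta_p=\II_{\{R_p\ge1\}}$.

\begin{prop}\label{prop:cubic}
The following hold for every observation record.
\begin{enumerate}[(i)]
\item Predictors started from any two points are within $2^{-n}$ in total variation at time $n$. Moreover $s_m\le1$ and $\vartheta_m^2(\phi)\le\osc(\phi)^2$ for all $m$ and $\phi$.
\item Under $\QQ_n$ the $\zeta_p$ are independent fair coins, and
$$
\frac1{32}\sum_{j<n}(n-j)(j-1)^2w_j\le\sigma_n^2(F_n)<\infty.
$$
\end{enumerate}
For a given $n\ge8$, the choice $w_j=8\,\II_{\{j=\lfloor n/2\rfloor\}}$ gives $\sigma_n^2(F_n)\ge n^3/128$. The single choice $w_j=1/((j+2)\log^2(j+2))$ gives $\sigma_n^2(F_n)\ge n^3/(c\log^2n)$ for all $n\ge8$.
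\end{prop}

\begin{proof}
Whatever the observation,
$$
\int G_p(j,u)du=1,\qquad\int G_p(j,u)^2du=1+\frac{2^jw_j}4,\qquad\mu(G_p^2)=1+\frac18\sum_jw_j\le2.
$$
Hence $\eta_p=\mu$ and $\lambda_p=1$. Writing $\hat\phi(j)=\int\phi(j,u)du$, we have for $p<m$
$$
\bar Q_{p,m}\phi(j,u)=G_p(j,u)\,P^{m-p}\hat\phi(j),\qquad h_{p,m}=G_p.
$$
The kernel $P$ contracts oscillations by a factor $1/2$. This proves the forgetting statement, and also
$$
\vartheta_m^2(\phi)\le\mathrm{Var}_\mu(\phi)+2\,\osc(\hat\phi)^2\sum_{k\ge1}4^{-k}.
$$
The right side is at most $\osc(\phi)^2$. For $\phi=G_m$ the function $\hat\phi$ is constant, so $s_m^2\le1$.

Under $\QQ_n$ the chain $(R_p)$ keeps its prior law, so the $\zeta_p$ are independent fair coins. Given this chain, the law of $U_p$ depends only on $R_p$. For $j\le p$, the event $\{R_p=j\}$ says exactly that $\zeta_{p-j}=0$ and that the next $j$ coins equal $1$. Therefore
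$$
J_p(j,u)=G_p(j,u)\,\frac{j-1}2,\qquad j\le p<n.
$$
It follows that $\eta_p(J_p^2)\ge\frac1{32}\sum_{j\le p}(j-1)^2w_j$. Summing over $p<n$ gives the lower bound in (ii), and Theorem \ref{theo:upper} gives finiteness. The last two claims follow by substitution.
\end{proof}

Here the coins after time $p$ contribute nothing to $J_p$. The superlinear growth comes entirely from the backward terms in \eqref{eq:split}, which the filter variance does not involve.

\subsection{Examples at and beyond the Threshold}\label{sec:countdown}

Multiplying the potentials by a constant rescales $\rho,\lambda,g$ together and changes no variance. So we take $\rho<\lambda=1<g$.

Let $\X=\{0,1,\dots\}$ with counting measure. Take $v\ge1$ with $v(j+1)\ge(g/\rho)v(j)$, and a positive, non-increasing, summable sequence $(w_j)_{j\ge1}$. Define a probability $\eta$ by $\eta(j)=aw_j/v(j)$ for $j\ge1$, where $a>0$ is small enough that $g(1-\eta(0))<1/2$. Set
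$$
G(0)=\frac{1-g(1-\eta(0))}{\eta(0)}\in(0,1),\qquad G(j)=g\quad(j\ge1),
$$
so that $\eta(G)=1$. Let $\nu$ be the probability proportional to
$$
\tilde\nu(j)=\eta(j)-g(1-2^{-j-1})\eta(j+1).
$$
We have $\tilde\nu(0)>0$, and $\tilde\nu(j)\ge(1-\rho)\eta(j)$ for $j\ge1$. Hence $\eta/c\le\nu\le c\eta$. The signal either counts down or restarts:
$$
M(0,\cdot)=\nu,\qquad M(j,\cdot)=2^{-j}\nu+(1-2^{-j})\delta_{j-1}\quad(j\ge1).
$$
By the definition of $\tilde\nu$, the measure $\eta Q-\eta$ is a multiple of $\nu$. Its total mass is zero, so $\eta Q=\eta$. We take $\mu=\eta$, so that $\eta_p=\eta$ and $\lambda_p=1$.

This model is admissible. Indeed $\eta(v)$ and $\nu(v)$ are finite, the sets $C_d$ are finite, and all transition probabilities are positive. Finally $Qv(j)\le gv(j-1)\le\rho v(j)$ as soon as $v(j-1)\ge\nu(v)$.

For $0\le i\le j$, the $Q$-weight of $i$ countdown steps from $j$ is
\begin{equation}\label{eq:weight}
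\omega_{j,i}=g^i\prod_{l=j-i+1}^j(1-2^{-l})\in[g^i/c,\ g^i].
\end{equation}

\begin{proof}[Proof of Theorem \ref{theo:threshold}(ii) and of the example in Corollary \ref{cor:jasra}]
Take $w_j=j^{-2}$, $f(j)=(-1)^jv(j)^\alpha$ and $F_n=f(x_0)$. The variance is finite by Section \ref{sec:clt}. Since $f(n)$ and $f(n+1)$ have opposite signs, one $j\in\{n,n+1\}$ satisfies $|f(j)-\QQ_n(F_n)|\ge v(j)^\alpha$. For this $j$ we have $h_{0,n}(j)\ge\omega_{j,n}$, and so
\begin{equation}\label{eq:exp}
\sigma_n^2(F_n)\ge\eta(j)J_0(j)^2\ge\frac{g^{2n}v(j)^{2\alpha-1}}{cn^2}.
\end{equation}
With $v(j)=(g/\rho)^j$, this is at least $\Theta^{2n}/(cn^2)$.

For the corollary take $\alpha=1/2$, $g=2$, $\rho=2/e$ and $v(j)=\exp\{(j+1)!\}$. Then \eqref{eq:exp} gives $4^n/(cn^2)$. For large $j$, $Qv(j)\le2v(j)^{1/(j+1)}\le v(j)^{1/2}$, so (A1) holds. For every $\beta>0$,
$$
\frac{Q(j,k)}{\eta(k)}\le c+\frac{2\,\II_{\{k=j-1\}}}{\eta(k)}\le c\,(j+1)^2v(j)^{1/(j+1)}\le c(\beta)\,v(j)^\beta,
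$$
so (A3) holds as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:threshold}(iii)]
Here $\rho=1/g$. Take $v(j)=g^{2j}$, $w_j=1/(j\log^2(j+1))$ and $f=\II_{\{0\}}$. Lemma \ref{lem:forget} applies with $\kappa=1/2$. Together with \eqref{eq:weight}, it gives
\begin{equation}\label{eq:hcrit}
h_{p,n}(j)\le cg^j\quad\text{for all }j,\qquad h_{p,n}(j)\ge\omega_{j,j}h_{p+j,n}(0)\ge g^j/c\quad\text{for }j\le n-p.
\end{equation}

Let $\eta(u)=0$ and $\|u\|_v\le1$. The lemma with $\beta=1$ gives $|Q^mu(0)|+|\nu(Q^mu)|\le cr^m$. Splitting at the first restart, with $k=\min(j,m)$,
$$
Q^mu(j)=\omega_{j,k}\,Q^{m-k}u(j-k)+\sum_{i=0}^{k-1}\omega_{j,i}\,g\,2^{-(j-i)}\,\nu(Q^{m-i-1}u).
$$
The sum is at most $cg^kr^{m-k}$ in absolute value. Hence
\begin{equation}\label{eq:unroll}
|Q^mu(j)-\omega_{j,m}u(j-m)|\le cg^m\quad(m<j),\qquad|Q^mu(j)|\le cg^jr^{m-j}\quad(m\ge j).
\end{equation}
If $|u|\le1$, it follows that $\sum_m(Q^mu)^2\le cv$. As $\eta(v)<\infty$, this proves $\vartheta_m^2(\phi)\le c\,\osc(\phi)^2$.

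Now fix $1\le j\le n-p$ and consider the terms in \eqref{eq:split}. For $q=p+m$ we have $J_p^q=Q^mu_q$, where $u_q=h_{q,n}(f-\pi_{q,n}(f))$ is centred and $\|u_q\|_v\le c$. By \eqref{eq:hcrit}, $\pi_{q,n}(f)\ge1/c$, and $u_q(j-m)\le-g^{j-m}/c$ when $m<j$. So \eqref{eq:unroll} yields
$$
\sum_{q\ge p}J_p^q(j)\le-jg^j/c+cg^j.
$$
The backward kernel satisfies $B(k,0)=\eta(0)G(0)\nu(k)/\eta(k)\ge1/c$ for all $k$. Thus $\osc(B^{p-q}f)$ decays geometrically in $p-q$. Since $\pi_{p,n}(B^{p-q}\tilde f_q)=0$, we get $\sum_{q<p}|J_p^q(j)|\le c\,h_{p,n}(j)\le cg^j$.

Consequently there is a $j_0$ such that $|J_p(j)|\ge jg^j/c$ whenever $j_0\le j\le n-p$. As $\eta(j)g^{2j}=aw_j$, for large $n$
$$
\sigma_n^2(F_n)\ge\frac1c\sum_{j=j_0}^n(n+1-j)j^2w_j\ge\frac{n^3}{c\log^2n}.
$$
\end{proof}

The exponent $3$ in Theorem \ref{theo:threshold}(iii) cannot be raised. When $\alpha=0$ and $\Theta=1$, Lemma \ref{lem:forget} gives $\eta_p(h_{p,n}^2)\le c$ in every admissible model, so $\sigma_n^2(F_n)=\mathcal O(n^3)$ for uniformly bounded summands.

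\appendix

\section{Technical Result for the Central Limit Theorem}

\begin{lem}\label{lem:lln}
Fix $p\ge0$ and let $N\to\infty$.
\begin{enumerate}[(a)]
\item For $\phi\in L^1(\eta_p)$, both $Z_p\Phi_p^N(\phi)$ and $Z_p\eta_p^N(\phi)$ converge to $\eta_p(\phi)$ in $L^1(\PP)$.
\item For $\psi\in L^2(\QQ_p)$, $\ \mathcal D_p^N(\psi):=\EE\big[Z_p\Phi_p^N([\M_p^N\psi-\M_p\psi]^2)\big]^{1/2}\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
Both parts are proved by induction on $p$.

(a) The claim for $Z_p\Phi_p^N(\phi)$ is trivial if $p=0$. Otherwise this variable equals $Z_{p-1}\eta_{p-1}^N(\bar Q_p\phi)$, and the induction hypothesis applies. For any $\phi'$ with $|\phi'|\le L$, conditional independence and \eqref{eq:unb} give
$$
\EE\big[Z_p|[\eta_p^N-\Phi_p^N](\phi)|\big]\le L/\sqrt N+2\eta_p(|\phi-\phi'|).
$$
Bounded functions are dense in $L^1(\eta_p)$, so the second claim follows.

(b) For $p=0$ the difference vanishes. In general $\mathcal D_p^N$ is a seminorm, and $\mathcal D_p^N(\psi)\le2\QQ_p(\psi^2)^{1/2}$ by Jensen's inequality and \eqref{eq:unb}. By density, it suffices to treat $\psi=\psi'(x_{0:p-1})\phi(x_p)$ with $|\psi'|,|\phi|\le1$. Put $u=\M_{p-1}\psi'$ and $u^N=\M_{p-1}^N\psi'$. Then
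$$
\tfrac12[\M_p^N\psi-\M_p\psi]^2\le B_p^N(|u^N-u|)+|B_p^Nu-B_pu|.
$$
We integrate each term against $Z_p\Phi_p^N$ and use \eqref{eq:dual}. For every $L$, the first term gives
$$
\EE\big[Z_{p-1}\eta_{p-1}^N(\bar G_{p-1}|u^N-u|)\big]\le L\,\mathcal D_{p-1}^N(\psi')+2\eta_{p-1}(\bar G_{p-1}\II_{\{\bar G_{p-1}>L\}}),
$$
since $u^N$ is $\F_{p-2}$-measurable. This vanishes on letting $N$ and then $L$ tend to infinity. The second term gives
$$
\frac1{\lambda_{p-1}}\int\EE\Big|Z_{p-1}\eta_{p-1}^N\big(K_p(\cdot,y)[u-B_pu(y)]\big)\Big|\,dy.
$$
For almost every $y$, the inner function is $\eta_{p-1}$-integrable with mean zero. So the integrand tends to zero by (a). By \eqref{eq:unb} it is dominated by the integrable function $2\eta_{p-1}(K_p(\cdot,y))$, which completes the proof.
\end{proof}

\section{Technical Result for the Threshold}

The next lemma extends the multiplicative stability estimate of \cite{whiteley} to condition (D). The drift function $v^\beta/h_{p,n}$ is taken from that article, and the contraction argument is that of Hairer and Mattingly \cite{hm}.

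\begin{lem}\label{lem:forget}
Consider an admissible model, and let $\kappa\in(0,1)$ satisfy $\rho^\kappa g^{1-\kappa}\le\lambda$.
\begin{enumerate}[(a)]
\item For all $p\le n$, $\eta_p(v)\le c$ and $h_{p,n}\le cv^\kappa$. For each $d$, $h_{p,n}\ge1/c(d)$ on $C_d$.
\item For each $\beta\in(\kappa,1]$ there are $c$ and $r<1$ such that \eqref{eq:forget} holds.
\end{enumerate}
\end{lem}

\begin{proof}
Rescale so that $\lambda=1$. Then $Q_n/g\le\bar Q_n\le Q_n$. Put $\theta_\beta=\rho^\beta g^{1-\beta}$, so that $\theta_\kappa\le1$, and $\theta_\beta<1$ for $\beta>\kappa$. By H\"older's inequality,
\begin{equation}\label{eq:drift}
\bar Q_nv^\beta\le\theta_\beta v^\beta+c\,\II_{C_{d_0}},\qquad0<\beta\le1.
\end{equation}

(a) Taking $\beta=1$ gives $\eta_n(v)\le\rho\,\eta_{n-1}(v)+c$. So $\eta_n(v)$ is bounded, and $\eta_n(C_d)\ge1/2$ for all $n$ once $d$ is large. Fix $n$ and write $h_p=h_{p,n}$. For $p<n$ let $I_p(d)=\int_{C_d}h_{p+1}(y)dy$. The identity $\eta_p\bar Q_{p+1}h_{p+1}=1$ and (A4) give $I_p(d)\le2g/\epsilon_d^-$.

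Choose $\beta\in(\kappa,1)$ and let $m_p=\|h_p\|_{v^\beta}$, which is finite by (A6). Outside $C_{d_0}$, \eqref{eq:drift} gives $h_p\le\theta_\beta m_{p+1}v^\beta$. On $C_{d_0}$ we split $h_p=\bar Q_{p+1}h_{p+1}$ over $C_d$ and its complement, for $d\ge d_0$:
$$
h_p\le\epsilon_d^+I_p(d)+m_{p+1}\,d^{\beta-1}(\rho d_0+b).
$$
For $d$ large we deduce $m_p\le c+\theta_\beta m_{p+1}$. Since $m_n\le1$, the $m_p$ are bounded. In particular $h_p\le L$ on $C_{d_0}$, for some $L\ge1$ independent of $p$ and $n$. Outside $C_{d_0}$ we have $\bar Q_{p+1}v^\kappa\le v^\kappa$. Backward induction from $h_n=1$ now gives $h_p\le Lv^\kappa$.

Splitting $\eta_p\bar Q_{p+1}h_{p+1}$ over $C_d\times C_d$ and its complement gives
$$
1\le\epsilon_d^+I_p(d)+\eta_p(h_p\II_{C_d^c})+\eta_{p+1}(h_{p+1}\II_{C_d^c})\le\epsilon_d^+I_p(d)+c\,d^{\kappa-1}.
$$
So $I_p(d)\ge1/(2\epsilon_d^+)$ for all large $d$. The lower bound follows, because $h_p\ge\epsilon_d^-I_p(d)/g$ on $C_d$.

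(b) Fix $\beta\in(\kappa,1]$ and put $\theta=\theta_\beta$. We prove \eqref{eq:forget} with $q=n$. Define Markov kernels and drift functions by
$$
S_p(x,dy)=\bar Q_{p+1}(x,dy)\frac{h_{p+1}(y)}{h_p(x)},\qquad W_p=\frac{v^\beta}{h_p}.
$$
By \eqref{eq:drift} and (a), $S_pW_{p+1}\le\theta W_p+c_0$ for a constant $c_0>0$. Let $L_0=4c_0/(1-\theta)$. Since $W_p\ge v^{\beta-\kappa}/L$, there is a large $d$ with $\{W_p\le L_0\}\subset C_d$ for all $p\le n$. For $x\in C_d$,
$$
S_p(x,dy)\ge\frac{\epsilon_d^-}{gLd^\kappa}\,h_{p+1}(y)\II_{C_d}(y)\,dy.
$$
The measure on the right has mass at least some $a>0$ that does not depend on $p$ or $n$.

Put $t=a/(2c_0)$ and $D_p(x,x')=2+tW_p(x)+tW_p(x')$. Suppose that $|\phi(y)-\phi(y')|\le D_{p+1}(y,y')$ for all $y,y'$. Given $x,x'$, write $\Sigma=W_p(x)+W_p(x')$. A maximal coupling of $S_p(x,\cdot)$ and $S_p(x',\cdot)$ gives
$$
|S_p\phi(x)-S_p\phi(x')|\le2(1-a\II_{\{\Sigma\le L_0\}})+t(\theta\Sigma+2c_0).
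$$
If $\Sigma\le L_0$, the right side equals $2-a+t\theta\Sigma$. Otherwise it is at most $2+t(1+\theta)\Sigma/2$. In both cases it is at most $rD_p(x,x')$, for an $r<1$ depending only on $a$, $\theta$ and $c_0$.

Now let $|u|\le v^\beta=W_n$ and iterate this contraction from $\phi=tu$. Since $S_p\cdots S_{n-1}u=\bar Q_{p,n}u/h_p$,
$$
\Big|\frac{\bar Q_{p,n}u(x)}{h_p(x)}-\frac{\bar Q_{p,n}u(x')}{h_p(x')}\Big|\le\frac{r^{n-p}}t\,D_p(x,x').
$$
Integrate $x'$ against $\pi_{p,n}$. The second ratio has mean $\eta_n(u)$, and $\pi_{p,n}(W_p)=\eta_p(v^\beta)\le c$. Multiplying by $h_p(x)$ and using $h_p\le Lv^\beta$ gives \eqref{eq:forget}.
\end{proof}

\end{document}
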